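# The Limits of Product Form for Multiclass Multiserver-job Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability threshold of a first-come-first-served (FCFS) multiserver-job queue is the throughput of its saturated system. With exponential service times, Grosof, Harchol-Balter and Scheller-Wolf showed that this system has a product form when there are two classes, or when all service rates agree. We determine how far these results extend.

For any number of classes, we give a necessary and sufficient condition for their class-by-class balance equations, and we list all systems that meet it. A single product formula covers the list, which includes systems with arbitrarily many server needs and unrestricted rates.

We then prove a lower bound on all formulas that are rational in the service rates. Fix three or more server needs, the smallest occurring only once, and let the number of servers grow. For almost every class mix, the stability threshold and some ratio of stationary probabilities each have an irreducible denominator factor of degree $(1-o(1))N$, where $N$ is the number of service configurations. Cramer's rule gives degree at most $N$, so the bound is asymptotically tight. With two classes, every such ratio splits into linear factors.

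## 1 Introduction

A multiserver job holds several servers at once. Under FCFS, a job that does not fit stops everything behind it, so servers can idle while work is waiting. The largest sustainable arrival rate $\lambda^*$ therefore depends on which combinations of jobs end up in service together.

### 1.1 Prior product forms

Grosof, Harchol-Balter and Scheller-Wolf [1] compute $\lambda^*$ for two classes by solving the *saturated system*, whose queue never empties. They split each stationary equation according to the class of the completing job, and verify these *decomposed equations* separately. The same method works for any number of classes with a common service rate.

They close by remarking, without proof, that their formula and the decomposed equations fail for three or more classes with distinct rates. This leaves two questions. Exactly which systems does the method solve? Where it fails, could a different product form take over?

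### 1.2 Novel perspective: wasteful configurations

Call a set of jobs in service *wasteful* if it leaves room for the smallest class but not for the largest. In a two-class system there is at most one wasteful configuration with any given number of jobs. We show that this fact accounts for the product form.

The fact is not confined to two classes. Consider needs 3, 4 and 5 on nine servers, which we call the *3-4-5-9 system*. Its only wasteful configurations are one job of need 5 and two jobs of need 3. It has a product form for all service rates.

### 1.3 Contributions

- The decomposed equations hold exactly when wasteful configurations with equally many jobs have equal completion rates. This is also exactly when the departing classes are i.i.d. (Theorem 1).
- We list all such systems. Once the number of servers is at least the square of the largest need, only equal rates, equal needs and two classes remain (Theorem 2).
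- For three or more fixed needs with a unique smallest one, and almost every class mix, any product of polynomials in the rates that describes the stationary weights needs a factor of asymptotically maximal degree. The stability threshold has such a factor too (Theorem 3).

### 1.4 Outline

Section 2 covers prior work and Section 3 defines the model. Section 4 states the results, which Sections 5–7 prove. Section 8 gives examples and Section 9 concludes. Two calculations are deferred to the appendices.

## 2 Prior work

### 2.1 FCFS multiserver-job model

Rumyantsev and Morozov [3] found the stability threshold for a common exponential rate. The papers [1, 2] explain their formula through a product form and solve the two-class case, which Olliaro et al. [7] study further.

For general class structures, Grosof et al. [8] express heavy-traffic mean response time through the saturated chain. Baccelli et al. [5] use the saturation rule of Baccelli and Foss [6] to represent $\lambda^*$ as a growth rate, which they estimate numerically. These results give no closed form for $\lambda^*$, and they do not rule one out.

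### 2.2 Explanations of product form

The closest later work is that of Comte and Grosof [4], who derive the two-class product form from cuts in a transition graph. They also characterize when two states of a chain have the simplest kind of product relationship, with every transition rate treated as a free variable. Here all transition rates are tied to a few parameters, which can create product forms invisible in the graph. The equal-rate system is an example. Our results allow for these ties.

### 2.3 Techniques

The link between partial balance and independent outputs goes back to Burke [10] and Kelly [9]. We also use exponential tilting and Poisson's equation, the latter applied to saturated systems in [8]. Proving irreducibility by degenerating to a union of hyperplanes, and checking that their crossings are smoothed, is a classical method of algebraic geometry.

## 3 System model

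There are $n$ servers and $K\ge2$ classes. A class $i$ job needs $n_i$ servers for an $\mathrm{Exp}(\mu_i)$ time, where $1\le n_1\le\dots\le n_K\le n$. Classes are i.i.d. with probabilities $p_i>0$, and service is FCFS.

### 3.1 Configurations

A *configuration* $x\in\mathbb N^K$ counts jobs by class. Let $e_i$ denote a unit vector, and write
$$|x|=\sum_i x_i,\qquad \mu(x)=\sum_i x_i\mu_i,\qquad \sigma(x)=n-\sum_i n_ix_i .$$
We call $|x|$ the *size* and $\sigma(x)$ the *slack*. A configuration is *feasible* if $\sigma(x)\ge0$. The classes that do not fit beside it form the set $J(x)=\{h:n_h>\sigma(x)\}$.

The configurations that can block a job form the set
$$B=\{x:0\le\sigma(x)<n_K\},\qquad N=|B|.$$
A configuration in $B$ is *full* if $\sigma(x)<n_1$ and *wasteful* otherwise. Each $x\in B$ is determined by $x_1,\dots,x_{K-1}$, so for fixed needs
$$N\sim \frac{n^{K-1}}{(K-1)!\,n_1\cdots n_{K-1}}\qquad(n\to\infty).$$

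### 3.2 Saturated system

A state is a pair $(x,h)$, where $x\in B$ is in service and $h\in J(x)$ is the class at the head of the queue. After a completion, jobs are admitted until one does not fit.

The chain is irreducible. To reach $(x,h)$, let the next jobs be those of $x$ followed by $h$, and let all older jobs finish first. Let $\pi$ be the stationary distribution, and put
$$\lambda^*=\sum_{(x,h)}\pi(x,h)\,\mu(x).$$
The queue with Poisson arrivals of rate $\lambda$ is stable for $\lambda<\lambda^*$ and unstable for $\lambda>\lambda^*$ [6; 5, Theorem 5.1].

The *decomposed equations* say that, for every state $(x,h)$ and class $i$, class $i$ completions lead into $(x,h)$ at stationary rate $p_i\,\pi(x,h)\mu(x)$. Completions that leave the state unchanged are counted.

Throughout, we write
$$q(x)=\sum_{h\in J(x)}p_h,\qquad w(x)=\prod_i\frac{(p_i/\mu_i)^{x_i}}{x_i!},\qquad p^u=\prod_i p_i^{u_i}.$$

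## 4 Overview of results

**Theorem 1.** *The following are equivalent.*

*(a) The decomposed equations hold.*

*(b) In the stationary chain embedded at completions, the classes of successive departures are i.i.d.*

*(c) Wasteful configurations of the same size have the same completion rate $\mu(x)$.*

*In this case, let $r_\ell$ be the common rate at size $\ell$, or $1$ if no wasteful configuration has that size. Put $\Phi(\ell)=\prod_{k<\ell}r_k$. Then, for a normalizing constant $C$,*
$$\pi(x,h)=C\,p_h\,\Phi(|x|)\,w(x),\qquad 
\lambda^*=\frac{\sum_{x\in B}q(x)\Phi(|x|)w(x)\mu(x)}{\sum_{x\in B}q(x)\Phi(|x|)w(x)}. \tag{1}$$

Next we solve condition (c). Let $m=\lfloor (n-n_K)/n_1\rfloor$ be the largest number of jobs that can run beside a class $K$ job. Call the system *narrow* if $mn_K+n_1\le n$.

**Theorem 2.** *Condition (c) holds if and only if at least one of the following holds.*

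*(I) All rates are equal.*

*(II) The classes split into light classes of rate $\mu_1$, including class 1, and heavy classes of rate $\mu_K$, including class $K$, with the following property. Let $\bar x$ be $x$ with its light jobs changed to class 1 and its heavy jobs to class $K$. Whenever $x$ contains both kinds of job, $x$ is feasible exactly when $\bar x$ is.*

*(III) The system is narrow, $\mu_j=\mu_1$ whenever $n_j\le n-(m+1)n_1$, and $\mu_j=\mu_K$ whenever $n_j>n-mn_K$.*

*If $n\ge n_K^2$, then (c) holds exactly when all rates are equal, all needs are equal, or there are only two distinct pairs $(n_i,\mu_i)$.*

Finally we consider formulas of other shapes. For fixed $p$, both $\lambda^*$ and the ratios $\pi(s)/\pi(s')$ are rational functions of $\mu=(\mu_1,\dots,\mu_K)$.

**Theorem 3.** *Fix $K\ge3$ and needs $n_1<n_2\le\dots\le n_K$. There are integers $d_n$ with $d_n/N\to1$ such that the following hold for all large $n$ and Lebesgue-almost every $p$.*

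*(i) In lowest terms, the denominator of $\lambda^*$ has a factor of degree at least $d_n$ that is irreducible in $\mathbb C[\mu]$.*

*(ii) The same is true of $\pi(s)/\pi(s')$ for some states $s,s'$.*

*For every $p$, all these functions are quotients of polynomials of degree at most $N$.*

For $K=2$, formula (1) writes every ratio using linear factors. By (ii), a third class forces a factor almost as large as the determinant in Cramer's rule, even if its coefficients may depend arbitrarily on $p$.

## 5 The balance criterion: Proof of Theorem 1

### 5.1 Removing the head of the queue

The *lift* of a function $\psi$ on $B$ is the measure $(x,h)\mapsto p_h\psi(x)$. Let $\operatorname{mult}(u)=|u|!/\prod_i u_i!$. For $x,y\in B$, define
$$R_i(x,y)=x_i\mu_i\Big[\mathbf 1\{y=x-e_i\}+\sum_{h\in J(x)\setminus J(x-e_i)}p^{\,y-x+e_i}\operatorname{mult}(y-x+e_i-e_h)\Big], \tag{2}$$
omitting terms in which the argument of $\operatorname{mult}$ has a negative coordinate. Put
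$$A=\operatorname{diag}(\mu(x))-\sum_iR_i .$$

**Lemma 1.** *Under the lift of $\psi$, class $i$ completions lead into $(y,h')$ at rate $p_{h'}(\psi R_i)(y)$. The distribution $\pi$ is the lift of a solution of $\psi A=0$, and this solution is unique up to scale.*

*Proof.* After a class $i$ completion in $(x,h)$, the head job either stays blocked or enters service. The first case gives the indicator in (2). In the second, the jobs $y-x+e_i-e_h$ follow it in any order, and the next job has class $h'$ with probability $p_{h'}$.

The generator therefore maps the lift of $\psi$ to the lift of $-\psi A$. A chain started from a lift remains distributed as a lift, and so does its limit $\pi$. Uniqueness follows from irreducibility. ∎

Write $\psi=w\varphi$. For feasible $u$ such that $u+e_i$ is in $B$ or is infeasible, define recursively
$$G_i(u)=\begin{cases}\varphi(u+e_i)&\text{if }u+e_i\in B,\\[2pt] \sum_j u_j\mu_j\,G_i(u-e_j)&\text{if }u+e_i\text{ is infeasible.}\end{cases} \tag{3}$$

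**Lemma 2.** *For $y\in B$, we have $(\psi R_i)(y)=p_i\,w(y)\,G_i(y)$.*

*Proof.* Follow a class $i$ completion one admission at a time. Before any admission, the current configuration $u$ has $u+e_i\in B$. After any admission, $u+e_i$ is infeasible.

In the first case put $f_i(u)=\psi(u+e_i)(u_i+1)\mu_i$. In the second, let $f_i(u)$ be the rate at which these admissions produce $u$. Then $(\psi R_i)(y)=f_i(y)$ on $B$.

Suppose $u+e_i$ is infeasible, and condition on the class $j$ admitted last. That job was either the head job or a newly sampled job, and in both cases it contributes a factor $p_j$. Hence
$$f_i(u)=\sum_{j:u_j\ge1}p_jf_i(u-e_j).$$
Since $p_jw(u-e_j)=u_j\mu_jw(u)$, the function $f_i/(p_iw)$ satisfies (3). ∎

The stationary equations and the decomposed equations now read, respectively,
$$\sum_ip_iG_i(y)=\mu(y)\varphi(y)\qquad(y\in B), \tag{4}$$
$$G_i(y)=\mu(y)\varphi(y)\qquad(y\in B,\ 1\le i\le K). \tag{5}$$

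### 5.2 Condition (c) implies (a) and the formula

Take $\varphi(y)=\Phi(|y|)$. We prove (5) by induction on $\ell=|y|$.

If $y+e_i$ is feasible, then $y$ is wasteful, and $G_i(y)=\Phi(\ell+1)=\mu(y)\Phi(\ell)$.

Otherwise we claim that every term $G_i(y-e_j)$ in (3) equals $\Phi(\ell)$. This is immediate if $y-e_j+e_i$ is feasible. If it is not, then $y-e_j$ is wasteful, and induction gives $G_i(y-e_j)=r_{\ell-1}\Phi(\ell-1)=\Phi(\ell)$.

Thus (5) holds. It implies (4), and (1) follows from Lemma 1.

### 5.3 Condition (a) implies (c)

Assume (5). The first case of (3) gives
$$\varphi(y+e_i)=\mu(y)\varphi(y)\qquad\text{whenever }y,\ y+e_i\in B. \tag{6}$$

Now suppose $y\in B$ and $y+e_i$ is infeasible. If $y-e_j+e_i$ is also infeasible, then (5) and (6) give $G_i(y-e_j)=\varphi(y)$. Cancelling these terms in (5) leaves
$$\sum_{j:\ y-e_j+e_i\text{ feasible}}y_j\mu_j\big[\varphi(y-e_j+e_i)-\varphi(y)\big]=0 .$$
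Given an infeasible $Y$, apply this to the feasible configuration $y=Y-e_i$ with the largest value of $\varphi$, if there is one. No term is positive, so all vanish. Therefore
$$\varphi(Y-e_i)=\varphi(Y-e_j)\quad\text{if }Y\text{ is infeasible and }Y-e_i,\ Y-e_j\text{ are feasible.} \tag{7}$$

Take any $y\in B$ and a job in it of class $j\notin\{1,K\}$.

- If $y-e_j+e_K$ is feasible, changing the job to class $K$ preserves $\varphi$, by (7).
- Otherwise $y-e_j\in B$, and changing the job to class 1 preserves $\varphi$, by (6).

Both moves stay in $B$. Remove all middle classes in this way, and then change class 1 jobs to class $K$ for as long as this is feasible. We end at the feasible configuration of size $|y|$ that uses only classes 1 and $K$ and has the most class $K$ jobs. It depends only on $|y|$.

So $\varphi$ is a function of size, and (6) gives (c).

### 5.4 Conditions (a) and (b) are equivalent

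Let $\nu(x,h)\propto\pi(x,h)\mu(x)$ be the stationary law of the embedded chain. Let $M_i$ be the part of its transition matrix due to class $i$ completions. Condition (a) says that $\nu M_i=p_i\nu$, which immediately gives (b).

Conversely, assume (b). The departing classes have law $p$, since only boundedly many sampled jobs are present at any time.

Let $\tilde p$ be any positive probability vector, and put $\theta_j=\tilde p_j/p_j$ and $Y(x,h)=x+e_h$. A class $j$ completion leading from $s$ to $s'$ samples the jobs $Y(s')-Y(s)+e_j$. Hence
$$\sum_j\theta_jM_j=T\tilde MT^{-1},\qquad T=\operatorname{diag}\big(\theta^{Y(s)}\big),$$
where $\tilde M$ is the embedded transition matrix for the mix $\tilde p$.

Put $\eta=\nu M_i-p_i\nu$. By (b), $\eta\,T\tilde M^tT^{-1}\mathbf 1=0$ for every $t\ge0$. The averages over $t$ of $\tilde M^tT^{-1}\mathbf 1$ converge to a positive constant vector, so $\eta T\mathbf 1=0$.

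By Lemma 1, $\eta$ is the lift of some function $\eta'$. Thus, for every $\tilde p$,
$$\sum_{x\in B}\frac{\eta'(x)}{p^x}\;\tilde p^{\,x}\sum_{h\in J(x)}\tilde p_h=0 .$$
Substitute $\tilde p_K=1-\sum_{j<K}\tilde p_j$. Since $K\in J(x)$, the polynomial attached to $x$ is $\prod_{j<K}\tilde p_j^{\,x_j}$ plus terms of higher degree. These lowest monomials are distinct, so the polynomials are linearly independent. Hence $\eta=0$, which is (a). ∎

## 6 The list of solutions: Proof of Theorem 2

### 6.1 Cases (I) and (II) imply (c)

Case (I) is immediate. In case (II), let $y$ be wasteful, so that $y+e_1$ is feasible and $y+e_K$ is not.

Then $\bar y+e_1$ is feasible. This follows from (II) if $y$ has a heavy job, and otherwise from the fact that no need has increased. Symmetrically, $\bar y+e_K$ is infeasible. So $\bar y$ is wasteful, with the same size and rate as $y$.

Distinct configurations of equal size that use only classes 1 and $K$ differ in slack by at least $n_K-n_1$. At most one of them is wasteful, which proves (c).

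### 6.2 Narrow systems

We show that (c) is equivalent to (III) in a narrow system. A configuration of size below $m$ has slack at least $n_K+n_1$, so it is not wasteful.

At size $m$, the slack is automatically at least $n_1$. So class $j$ occurs in a wasteful configuration of this size exactly when $(m-1)e_K+e_j$ is wasteful, that is, when $n_j>n-mn_K$. (For $m=0$ there is no such class.) In that event $me_K$ is wasteful too. Thus (c) at size $m$ says exactly that these classes have rate $\mu_K$.

Above size $m$, the slack is automatically below $n_K$. So class $j$ occurs in a wasteful configuration of such a size exactly when $me_1+e_j$ is wasteful, that is, when $n_j\le n-(m+1)n_1$. In that event $(m+1)e_1$ is wasteful too. Thus (c) at these sizes says exactly that these classes have rate $\mu_1$.

### 6.3 Systems that are not narrow

Assume (c). We have $\sigma(me_1)\ge n_K$ and $\sigma(me_K)<n_1$. Changing one job from class 1 to class $K$ lowers the slack by $n_K-n_1$. So some wasteful configuration $x$ contains both of these classes.

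Call $j$ light if $n_j\le\sigma(x)$, and heavy otherwise. For light $j$, the configuration $x-e_1+e_j$ is wasteful, so $\mu_j=\mu_1$. For heavy $j$, the configuration $x-e_K+e_j$ is wasteful, so $\mu_j=\mu_K$. If $\mu_1=\mu_K$, we are in case (I).

Suppose $\mu_1\ne\mu_K$. Take a configuration with both kinds of job, and convert its jobs one at a time to class 1 or $K$. Suppose that converting a class $j$ job changes feasibility, and let $y$ consist of the other jobs.

- If $j$ is light, then $n_1\le\sigma(y)<n_j$. Choose a heavy class $i$ present in $y$.
- If $j$ is heavy, then $n_j\le\sigma(y)<n_K$. Choose a light class $i$ present in $y$.

In both cases $y$ and $y-e_i+e_j$ are wasteful, with equal sizes and different rates. This contradicts (c), so (II) holds.

### 6.4 Many servers

We use the inequality $n<n_K+(m+1)n_1$.

In a narrow system with $n_1<n_K$, it gives $m(n_K-n_1)<n_K$. Hence $n<n_K(1+n_1)\le n_K^2$.

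In case (II), suppose a light class has $n_j>n_1$. Then $e_K+me_j$ is feasible, so $mn_j<(m+1)n_1$. Hence $m<n_1$ and $n<n_K+n_1^2\le n_K^2$.

Suppose instead that a heavy class has $n_j<n_K$, and put $t=\lfloor(n-n_1)/n_K\rfloor+1$. Then $e_1+te_j$ is infeasible, so $tn_j>(t-1)n_K$. Hence $t<n_K$ and $n<n_1+tn_K\le n_K^2$.

Only the three stated families remain when $n\ge n_K^2$. They satisfy (c), by Section 6.1 and because equal needs allow no wasteful configuration. ∎

## 7 The degree lower bound: Proof of Theorem 3

### 7.1 Proof sketch

When every arrival has class 1, the matrix $A$ is triangular, and its principal minors are products of linear forms. Allowing rare class $j$ arrivals joins most of the forms along a line of configurations into one irreducible factor. Lines in different directions cross, and we use the crossings to place almost all the forms in a single factor. We then show that this factor does not cancel.

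### 7.2 Determinants

Let $D_x$ be the principal minor of $A$ that omits $x$, and put $Z=\sum_xD_x$. By Lemma 1, the matrix with entries $-A(x,y)q(y)/q(x)$ is a generator whose unique stationary law is $q(x)\psi(x)$. Diagonal conjugation preserves principal minors, so the Markov chain tree theorem gives
$$\pi(x,h)=\frac{p_h}{q(x)}\frac{D_x}{Z},\qquad \lambda^*=\frac{\sum_x\mu(x)D_x}{Z}. \tag{8}$$
Each $D_x$ is homogeneous of degree $N-1$ in $\mu$. This proves the upper bound.

Let $x^\circ=\lfloor n/n_1\rfloor e_1$ and $D=D_{x^\circ}$. We treat both denominators together, writing $F$ for either $D$ or $Z$.

Substitute $p_1=1-p_2-\dots-p_K$, and work in the unique factorization domain
$$\mathcal R=\mathbb C[[p_2,\dots,p_K]][\mu].$$
A superscript $0$ means setting $p_2,\dots,p_K$ to zero. A superscript $(j)$ means setting all of them except $p_j$ to zero.

By (2), each nonzero off-diagonal entry of $A^0$ lowers the pair $(\sum_{j\ge2}x_j,\ x_1)$ lexicographically. So $A^0$ is triangular, with diagonal entries
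$$L_x=\begin{cases}\mu(x)&x\text{ wasteful},\\ \mu(x)-x_1\mu_1&x\text{ full}.\end{cases}$$
Only $L_{x^\circ}$ is zero. Therefore
$$F^0=\prod_{x\ne x^\circ}L_x. \tag{9}$$
Every factor of $F$ is homogeneous in $\mu$, and it keeps its degree under both specializations. Call $L_x$ *simple* if no other factor in (9) is proportional to it.

### 7.3 One line of configurations

For $j\ge2$, a *$j$-line* $\Lambda$ is the set of all $x$ with $0\le\sigma(x)<n_j$ and with prescribed values of $x_k$ for $k\notin\{1,j\}$. Put
$$z=\sum_{k\ne1,j}x_k\mu_k,\qquad n'=n-\sum_{k\ne1,j}n_kx_k .$$

In $A^{(j)}$ the prescribed coordinates cannot increase. Also, a configuration $x$ of slack at least $n_j$ leads only to configurations $x-e_i$. So $A^{(j)}$ is block triangular, and each $j$-line is a diagonal block. This block is $zI+A'$, where $A'$ is the matrix for the two classes $1,j$ on $n'$ servers. Let $\chi_\Lambda$ be its determinant.

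The block with $z=0$ is singular, so $D_x^{(j)}=0$ unless $x$ lies in that block. Consequently,
$$\prod_{\Lambda:\ z\ne0}\chi_\Lambda\quad\text{divides}\quad F^{(j)}. \tag{10}$$

Call $x\in B$ *inner* if all its coordinates are at least $2n_K$. Because $K\ge3$, every line through an inner configuration has $z\ne0$.

**Lemma 3.** *Suppose a $j$-line $\Lambda$ contains an inner configuration. Then $\chi_\Lambda$ has an irreducible factor $H_\Lambda\in\mathbb C[[p_j]][\mu]$ such that $L_x$ divides $H_\Lambda^0$ for every inner $x\in\Lambda$.*

*Proof.* Deferred to Appendix A. ∎

The forms $L_x$ of the inner configurations on a line are pairwise nonproportional. So $\deg H_\Lambda$ is at least the number of these configurations.

### 7.4 Joining the lines

Fix a small $\delta>0$. Call a $K$-line *central* if its prescribed coordinates satisfy $x_k\ge\delta n$ and $\sum_{1<k<K}n_kx_k\le(1-\delta)n$.

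**Lemma 4.** *For large $n$, $F$ has an irreducible factor $P\in\mathcal R$ such that $H_\Lambda$ divides $P^{(K)}$ for every central line $\Lambda$. Moreover $\deg P\ge(1-O(\delta))N$, where the implied constant depends only on the needs.*

*Proof.* Identify a full configuration $x$ with $v=(x_2,\dots,x_K)$. Call it *good* if it is inner, $\gcd(v)=1$, and $\sum_{j\ge2}n_jx_j>n/2$.

If $x$ is good, then $L_x$ is simple. Indeed, if $L_y$ is proportional to $L_x$, then $(y_2,\dots,y_K)$ is a positive integer multiple of $v$, and feasibility forces the multiple to be 1. As $L_y$ has no $\mu_1$ term, either $y=x$ or $y_1=0$. The latter would give $\sigma(y)\ge2n_K$.

So for each good $x$ there is a unique irreducible factor $P_x$ of $F$, up to units, with $L_x\mid P_x^0$. Let $\Lambda$ be the $j$-line through $x$. The prime $H_\Lambda$ divides $F^{(j)}$. It cannot divide $(F/P_x)^{(j)}$, since $L_x$ is simple. Hence
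$$H_\Lambda\mid P_x^{(j)}. \tag{11}$$
By Lemma 3, good points that differ in one coordinate of $v$ therefore have the same factor $P_x$.

We connect good points using the following fact. For fixed $\gamma>0$ and large $n$, every subinterval of $[\gamma n,n]$ of length $\gamma n$ contains at least three primes, by the prime number theorem. A positive integer at most $n$ is divisible by at most one of them.

Consider the open set and the compact convex subset
$$\Omega=\Big\{u\in\mathbb R_{>0}^{K-1}:\ \tfrac12<\sum_{j\ge2}n_ju_j<1\Big\},$$
$$\Gamma=\Big\{u:\ u_k\ge\delta\ (1<k<K),\quad u_K\ge\tfrac{\delta}{2n_K},\quad 1-\tfrac\delta2\le\sum_{j\ge2}n_ju_j\le1-\tfrac\delta4\Big\}.$$
Cover $\Gamma$ by finitely many open boxes that meet it and whose closures lie in $\Omega$. Their intersection graph is connected. Scale them by $n$. For large $n$, every lattice point with gcd 1 in a scaled box is good.

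Let $v,v'$ be two such points in one box. In the box's range for the coordinate $v_2$, choose a prime dividing neither $v_3$ nor $v'_3$. Change $v_2$ to this prime, change the other coordinates one at a time to those of $v'$, and finally change the prime to $v'_2$. Every point visited is good, so $P_v=P_{v'}$.

The same choice of a prime produces a good point in each nonempty overlap of two boxes. Thus all good points in $n\Gamma$ share one factor $P$.

Every central line contains such a point: take $x_K$ to be a prime in the required interval that does not divide $x_2$. So (11) gives the divisibility claim.

The factors $H_\Lambda$ of different central lines are not associates, since otherwise (10) would repeat a simple form. Hence $\deg P$ is at least the number of inner configurations on central lines.

The $K$-lines partition $B$. Each configuration not counted has $x_k<\delta n$ for some $k<K$, or has $x_K<2n_K$. There are $O(\delta n^{K-1})+O(n^{K-2})$ of these. ∎

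### 7.5 The factor does not cancel

On a central line, let $\alpha_b=\lfloor(n'-bn_K)/n_1\rfloor$. Since $\alpha_b-\alpha_{b+n_1}=n_K>n_1$, some $b\in[2n_K,2n_K+n_1)$ has $\alpha_b-\alpha_{b+1}\ge2$. Let $x$ be the configuration on this line with $x_1=\alpha_{b+1}+1$ and $x_K=b$. For large $n$,
$$x\text{ is inner and wasteful, and }\ \sigma(x)\ge n_K-n_1. \tag{12}$$

No other $y\in B$ is proportional to $x$, because its slack would differ from $\sigma(x)$ by at least $n_K$. The forms of full configurations have no $\mu_1$ term. So $L_x=\mu(x)$ is simple, and it divides $P^0$ by Lemmas 3 and 4.

**Lemma 5.** *Let $x$ satisfy (12). Expand $D_x/D$ and $\lambda^*$ as power series in $p_2,\dots,p_K$ over $\mathbb C(\mu)$. In each series, some coefficient has a pole along the hyperplane $\mu(x)=0$.*

*Proof.* Deferred to Appendix B. ∎

Let $f=D_x/D$ if $F=D$, and $f=\lambda^*$ if $F=Z$. Suppose $P$ divided the corresponding numerator, $D_x$ or $\sum_y\mu(y)D_y$. Then every coefficient of $f$ would have a power of $(F/P)^0$ as a denominator. This polynomial is not divisible by $\mu(x)$, contradicting Lemma 5. So $P$ does not cancel.

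### 7.6 Completing the proof of Theorem 3

It remains to pass from a formal $p$ to a numerical one. Let $\Bbbk$ be the fraction field of $\mathbb C[[p_2,\dots,p_K]]$. By Gauss's lemma, $P$ remains irreducible and uncancelled over $\Bbbk$.

Choose a complex point on $\mu(x)=0$ at which no other factor of (9) vanishes. There $P^0=0$ and $\partial P^0/\partial\mu_1\ne0$. Hensel's lemma lifts it to a smooth $\Bbbk$-rational point of $P=0$. If $P$ split over the algebraic closure $\bar\Bbbk$, all its conjugate factors would vanish at this point, making it singular. So $P$ is irreducible over $\bar\Bbbk$.

Write $f=f_1/f_2$ in lowest terms, with $f_1,f_2\in\mathbb C[p][\mu]$ homogeneous in $\mu$. Then $P$ divides $f_2$ over $\Bbbk$. Consider two conditions on forms in $\mu$ of these degrees:

- $f_1$ and $f_2$ have a common nonconstant factor;
- $f_2$ is a product of forms of degree less than $\deg P$.

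Each condition is defined by polynomial equations in the coefficients, since it describes a finite union of images of products of projective spaces. Neither holds over $\bar\Bbbk$. So outside the zero set of a nonzero polynomial in $p$, both forms are nonzero and neither condition holds. That zero set has measure zero in the simplex.

By (8), $D_x/D$ is a constant multiple of $\pi(x,K)/\pi(x^\circ,1)$. This proves (i) and (ii) with degree $(1-O(\delta))N$. Letting $\delta\to0$ sufficiently slowly gives $d_n$. ∎

## 8 Lessons learned about product form

### 8.1 Many classes can be solvable

For $K\ge3$, take the consecutive needs $2K-3,\dots,3K-4$ on $6K-9$ servers. Then $m=1$, and (III) holds with no restriction on the rates. So the closing remark of [1] has exceptions for every $K\ge3$.

The first is the 3-4-5-9 system, where $r_1=\mu_3$ and $r_2=2\mu_1$. With $\rho_i=p_i/\mu_i$ and $\rho=\rho_1+\rho_2+\rho_3$, formula (1) becomes
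$$\lambda^*=\frac{6\rho}{3\rho^2+3\rho_3^2-p_1\rho_1^2}.$$

### 8.2 One server can make the difference

With needs 3, 4 and 5, the decomposed equations require $\mu_2=\mu_3$ on eight servers and $\mu_1=\mu_2$ on ten. From 25 servers onward, they require all three rates to agree. The class mix never matters, because condition (c) does not involve $p$.

### 8.3 Exact threshold formulas must be long

An expression built from constants, the four arithmetic operations and $t$ occurrences of the rates is a quotient of polynomials of degree at most $t$. Under the hypotheses of Theorem 3, and for almost every $p$, any such expression for $\lambda^*$ must therefore mention the rates at least $(1-o(1))N$ times. For needs 1, 2 and 3, this is about $n^2/4$ times.

## 9 Conclusion and Discussion

The method of [1] works exactly when the size of a wasteful configuration determines its completion rate, and Theorem 2 lists these systems. For three or more fixed needs with a unique smallest one, and almost every mix, no other factorization in the rates improves asymptotically on the degree given by Cramer's rule.

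Theorem 3 concerns exact formulas in which the rates vary freely. It does not limit approximations or numerical methods. We have not determined whether exceptional class mixes exist, or whether the bound persists when several classes, but not all, share the smallest need.

## Appendix A: Proof of Lemma 3

Put $\varepsilon=p_j$. Since $z$ is a nonzero linear form in the rates other than $\mu_1$ and $\mu_j$, we may treat $z,\mu_1,\mu_j$ as independent variables.

Write the configurations on the line as $(a,b)=(x_1,x_j)$, and let
$$\beta=\lfloor n'/n_j\rfloor,\qquad \alpha_b=\lfloor(n'-bn_j)/n_1\rfloor .$$
There is one configuration for each $a$ from $0$ to $\alpha_0$. The full ones are $S_b=(\alpha_b,b)$ for $0\le b\le\beta$. For $b<\beta$, the wasteful ones are those with $\alpha_{b+1}<a<\alpha_b$.

The conjugation in Section 7.2 gives $\chi_\Lambda=\det(zI-Q')$, where $Q'$ generates the two-class saturated chain of [1]. We need two facts about its transitions, both read off from (2).

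1. A transition that lowers $a$ lowers it by one. Its rate is $a\mu_1$ from a wasteful configuration and $\varepsilon a\mu_1$ from a full one.
2. At $\varepsilon=0$, the only other transitions go from a wasteful $(a,b)$ to $S_b$, and from $S_b$ to $S_{b-1}$. Each has rate $b\mu_j$.

At $\varepsilon=0$ the transition graph is acyclic. So $\chi_\Lambda^0$ is the product of the forms $z+b\mu_j$ for full configurations and $z+a\mu_1+b\mu_j$ for wasteful ones.

**Claim.** *Let $x=(a,b)$ be wasteful, with $1\le c<b<\beta$. The forms of $x$ and $S_c$ each occur once in $\chi_\Lambda^0$, and they come from the same irreducible factor of $\chi_\Lambda$.*

The claim implies the lemma. An inner configuration has $2\le b<\beta-n_1$. Since $\alpha_{\beta-n_1}-\alpha_\beta=n_j>n_1$, there is a wasteful $(a^*,b^*)$ with $\beta-n_1\le b^*<\beta$. The claim links this configuration to $S_1$ and to every inner full configuration. It also links $S_1$ to every inner wasteful configuration.

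### A.1 Reduction to two configurations

Note that $a>\alpha_{b+1}\ge0$. The two forms in the claim vanish at the point
$$\mu_j=1,\qquad z=-c,\qquad \mu_1=-(b-c)/a. \tag{13}$$
No other full form vanishes there. If the form of another wasteful $(a',b')$ vanished, then $(a'-a)(b-c)=a(b'-b)$. Both coordinate differences would then be nonzero with the same sign, so the slacks would differ by at least $n_1+n_j$. This is impossible, which proves the first assertion.

Set $\mu_j=1$, and use the two forms $s=z+a\mu_1+b$ and $t=z+c$ as coordinates. It suffices to show that $\chi_\Lambda$ is irreducible in $\mathcal O=\mathbb C[[s,t,\varepsilon]]$. Only one of its polynomial factors can then be a nonunit in $\mathcal O$, and that factor accounts for both forms.

The submatrix of $zI-Q'$ that omits $x$ and $S_c$ is invertible over $\mathcal O$. Taking its Schur complement gives
$$\chi_\Lambda=\text{unit}\cdot(XY-U_\downarrow U_\uparrow).$$
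By acyclicity, $X\equiv s$ and $Y\equiv t$ modulo $\varepsilon$.

Here $U_\downarrow$ is a sum over paths from $S_c$ to $x$, and $U_\uparrow$ is a sum over paths from $x$ to $S_c$. Interior vertices avoid these two configurations. The weight of a path is the product of its rates, divided by the diagonal entries of $zI-Q'$ at its interior vertices. The sums converge in $\mathcal O$ because every cycle carries a factor $\varepsilon$.

### A.2 The two path sums

By fact 1, a path from $S_c$ to $x$ uses every edge of the direct descending path. The direct path leaves each of $S_c,\dots,S_b$ once, so its weight is $\varepsilon^k$ times a unit, where $k=b-c+1$. Any other path also contains a cycle. Hence $U_\downarrow=\varepsilon^k\cdot\text{unit}$.

We evaluate $U_\uparrow$ at $\varepsilon=0$ and at the point (13). The diagonal entry of a wasteful $(a-i,b)$ is then $-i\mu_1$, and that of $S_e$ is $e-c$. Every path ends with $S_b\to\dots\to S_c$, which contributes the nonzero factor $\prod_{e=c+1}^b e/(e-c)$.

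Put $d=a-\alpha_{b+1}$, so that $1\le d\le a$. To reach $S_b$, a path either descends $i<d$ steps and jumps to $S_b$, or descends $d$ steps to $S_{b+1}$ and then moves to $S_b$. The total weight is
$$b\sum_{i=0}^{d-1}(-1)^i\binom ai+(-1)^{d-1}\binom{a-1}{d-1}\frac{a\mu_1(b+1)}{b+1-c}.$$
The alternating sum equals $(-1)^{d-1}\binom{a-1}{d-1}$, and $a\mu_1=c-b$. So the total is
$$(-1)^{d-1}\binom{a-1}{d-1}\frac{c}{b+1-c}\ne0 .$$
Thus $U_\uparrow$ is a unit.

### A.3 Irreducibility

After rescaling $Y$ by a unit, $\chi_\Lambda$ is a unit times $XY-\varepsilon^k$, and $X,Y,\varepsilon$ are coordinates of $\mathcal O$.

Suppose $XY-\varepsilon^k=g_1g_2$ with both factors nonunits. Modulo $\varepsilon$ they are unit multiples of $X$ and $Y$, so $\mathcal O/(g_1,g_2)\cong\mathbb C[[\varepsilon]]$. Differentiating the factorization in $X$ and in $Y$ shows that $Y$ and $X$ lie in $(g_1,g_2)$. Then so does $\varepsilon^k$, a contradiction. ∎

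## Appendix B: Proof of Lemma 5

Put $v=(x_2,\dots,x_K)$ and $V=v+e_K$. Call a rational function of $\mu$ *regular* if it has no pole along $\mu(x)=0$.

### B.1 The stationary ratio

Normalize $\varphi(x^\circ)=1$. At $p=e_1$, the equations (4) for $y\ne x^\circ$ become
$$\varphi^0(y)=\frac{\varphi^0(y+e_1)}{\mu(y)}\quad(y\text{ wasteful}),\qquad
\varphi^0(y)=\sum_{j\ge2}\frac{y_j\mu_j}{L_y}\,\varphi^0(y-e_j+e_1)\quad(y\text{ full}).$$
Each step raises $y_1$, so the system is triangular and nonsingular. Thus $\varphi$ is a power series in $p_2,\dots,p_K$ with constant term $\varphi^0$.

Evaluate at $\mu_2=\dots=\mu_K=-1$ and $\mu_1=|v|/x_1$, where $\mu(x)=0$. The recursion for $\varphi^0(x+e_1)$ visits only configurations with $y_1>x_1$ and with $y_j\le x_j$ for $j\ge2$. These have $\mu(y)>0$, and the weights $y_j\mu_j/L_y$ form a probability vector. So $\varphi^0(x+e_1)$ is finite and positive at this point.

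It follows that $\varphi^0(x)=\varphi^0(x+e_1)/\mu(x)$ is not regular. Since $\psi=w\varphi$,
$$\psi(x)/\psi(x^\circ)=\kappa\,p^{v}+\text{terms of higher degree}, \tag{14}$$
where $\kappa$ is not regular. Finally, $D_x/D=q(x)\psi(x)/\psi(x^\circ)$ and $1\notin J(x)$. So the coefficient of $p^V$ in $D_x/D$ is $\kappa$.

### B.2 The threshold

We return to the chain on states $(y,h)$. Let $g(y,h)=x_1^\circ-y_1$. Class 1 jobs complete at rate $p_1\lambda^*$, so
$$\pi g=x^\circ_1-p_1\lambda^*/\mu_1 .$$
It suffices to find a coefficient of $\pi g$ that is not regular.

Write the generator as $Q_0+Q_1$, where $Q_0$ is its value at $p=e_1$. The graph of $Q_0$ is acyclic, and its only absorbing state is $s^\circ=(x^\circ,1)$. The exit rate of $(y,h)$ is $L_y$ if $h=1$, and $\mu(y)$ otherwise. By Section 7.5, only the states $(x,h)$ have an exit rate that is a nonzero multiple of $\mu(x)$.

Since $\psi(x^\circ)=D/Z$ has constant term 1, $\pi$ is a power series. By (14), the lowest term of $\pi(x,h)$ is $\kappa\,p_hp^v$, of degree $|V|$.

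All coefficients of $\pi$ of degree below $|V|$ are regular. To see this, induct on the degree and then along the acyclic order. At the states $(x,h)$ these coefficients vanish. At $s^\circ$ they follow from normalization. At any other state, the balance equation obtains them from earlier coefficients by dividing by the exit rate.

Define $\Delta$ to be zero at $s^\circ$ and at the states $(x,h)$, and to solve $g+Q_0\Delta=0$ at all other states. It is determined recursively and is regular. Put $\Theta_h=(g+Q_0\Delta)(x,h)$. Since $g(s^\circ)=0$, stationarity gives
$$\pi g=\pi Q_1\Delta+\sum_{h\in J(x)}\Theta_h\,\pi(x,h).$$
The coefficient of $p^V$ in the first term is regular, because $Q_1$ has no constant term. In the sum, that coefficient is $\Theta_K\kappa$. It remains to show that $\Theta_K$ does not vanish identically on $\mu(x)=0$.

Index the states with head class 1 by $u=(y_2,\dots,y_K)$. Under $Q_0$ they form a pure death process, in which $u$ moves to $u-e_i$ at rate $u_i\mu_i$. In particular,
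$$\sum_{i\ge2}V_i\mu_i\big[\Delta(V)-\Delta(V-e_i)\big]=g(V).$$

By (12), any completion in $(x,K)$ admits the head job. Under $Q_0$, a class 1 completion leads to $V$, and a class $i\ge2$ completion leads to $V-e_i$. Also $g(V)=g(x,K)+1$, because $x-e_1+e_K$ is full. On $\mu(x)=0$ we therefore have
$$\Theta_K=g(x,K)-\sum_{i\ge2}x_i\mu_i\big[\Delta(V)-\Delta(V-e_i)\big]=\mu_K\big[\Delta(V)-\Delta(v)\big]-1 .$$

Choose $\mu_2,\dots,\mu_K>0$, and let $\mu_1$ be determined by $\mu(x)=0$. Then $\Delta(u)$ is the expected integral of $g$ along the death process started at $u$.

Couple the processes started at $V$ and at $v$, so that they differ by one class $K$ job. This job lasts for a mean time $1/\mu_K$. While present, it raises $g$ by at least 1. Initially it raises $g$ by at least 2, because $x$ is wasteful. Hence $\Delta(V)-\Delta(v)>1/\mu_K$, and $\Theta_K>0$. ∎
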